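\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,latexsym,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}

\usepackage{hyperref}

\begin{document}
\small

\title{\bf On the maximal perimeter of random marginals of isotropic log-concave probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Let $\Gamma(\mu)$ be the supremum of the $\mu$-perimeters of convex bodies in $\R^n$. By theorems of Ball and Nazarov it has order $n^{1/4}$ for the standard Gaussian measure, while for other isotropic log-concave measures it can have order $n$. We show that a random projection restores the Gaussian order. If $\mu$ is any isotropic log-concave probability measure on $\R^n$ and $F$ is a uniformly distributed $m$-dimensional subspace, then the marginal $\pi_F\mu$ satisfies
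$$\big(\E\,\Gamma(\pi_F\mu)^4\big)^{1/4}\ls Cm^{1/4}\Big(\frac{n}{n-m+1}\Big)^{3/4},$$
where $C$ is an absolute constant. Thus $\Gamma(\pi_F\mu)$ is typically of order $m^{1/4}$ when $m\ls(1-\delta)n$ with $\delta>0$ fixed, and this range cannot be enlarged. We also prove that if $X,X'$ are independent, isotropic and log-concave, then for a typical orthogonal map $U$ the law of $X+UX'$ has maximal perimeter of order $n^{1/4}$. Finally, after the addition of Gaussian noise of size $\epsilon\in[1/n,1]$, the largest maximal perimeter of an isotropic log-concave measure has order $n^{1/4}\epsilon^{-3/4}$.
\end{abstract}

\section{Introduction}\label{section:1}

We study how far the Gaussian reverse isoperimetric inequality of Ball and Nazarov extends within the class of log-concave measures. Our main result is that it holds for typical marginals of proportional dimension of every isotropic log-concave measure. No smoothness, symmetry or product structure is required.

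Given a probability measure $\mu$ on $\R^n$, we write
$$\mu^+(\partial A)=\liminf_{\epsilon\to0^+}\frac{\mu\big((A+\epsilon B_2^n)\setminus A\big)}{\epsilon}\qquad\text{and}\qquad\Gamma(\mu)=\sup_A\mu^+(\partial A),$$
where $A$ runs over the convex bodies of $\R^n$. If a random vector $X$ has law $\mu$, we also write $\Gamma(X)$ for $\Gamma(\mu)$. For isotropic log-concave measures the possible range of this quantity is known:
\begin{equation}\label{eq:range}
cn^{1/4}\ls\Gamma(\mu)\ls Cn.
\end{equation}
The Gaussian measure lies at the lower end and the uniform measure on the cube lies at the upper end; references are given in \S 1.3.

\medskip

\noindent{\bf \S 1.1. Main results.}
Let $\nu_{n,m}$ be the Haar probability measure on the Grassmannian $G_{n,m}$. For $F\in G_{n,m}$, the marginal $\pi_F\mu$ is regarded as a measure on the Euclidean space $F$.

\begin{theorem}\label{th:main}
Let $\mu$ be an isotropic log-concave probability measure on $\R^n$, let $1\ls m\ls n$, and set $k=n-m$. Then
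\begin{equation}\label{eq:main}
\left(\int_{G_{n,m}}\Gamma(\pi_F\mu)^4\,d\nu_{n,m}(F)\right)^{1/4}\ls Cm^{1/4}\Big(\frac{n}{k+1}\Big)^{3/4},
\end{equation}
and for every $t\gr1$,
\begin{equation}\label{eq:tail}
\nu_{n,m}\left(\Big\{F:\ \Gamma(\pi_F\mu)>Ct\,m^{1/4}\Big(\frac{n}{k+1}\Big)^{3/4}\Big\}\right)\ls\exp(-t^{4/3}).
\end{equation}
Here $C>0$ is an absolute constant.
\end{theorem}

The supremum over convex bodies is inside the integral, so the body may be chosen after the subspace. Some subspaces must be excluded, since the coordinate marginals of a cube are cubes. As marginals of $\mu$ are isotropic and log-concave, the lower bound in \eqref{eq:range} applies to them, and we obtain the exact order in proportional dimension. The second assertion below, which follows by taking $t=2$, is an analogue of Kashin's decomposition (see \cite{AGA}).

\begin{corollary}\label{cor:proportional}
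Let $\mu$ be an isotropic log-concave probability measure on $\R^n$, $n\gr2$. If $0<\delta<1$, $1\ls m\ls(1-\delta)n$ and $t\gr1$, then a random $F\in G_{n,m}$ satisfies
$$cm^{1/4}\ls\Gamma(\pi_F\mu)\ls Ct\,\delta^{-3/4}m^{1/4}$$
with probability at least $1-\exp(-t^{4/3})$. In particular, with probability at least $1/2$, a random $F\in G_{n,\lfloor n/2\rfloor}$ satisfies $\Gamma(\pi_F\mu)\approx\Gamma(\pi_{F^\perp}\mu)\approx n^{1/4}$.
\end{corollary}

There is also a global form of the result, in which no dimension is lost.

\begin{theorem}\label{th:rotation}
Let $X$ and $X'$ be independent isotropic log-concave random vectors in $\R^n$. Then
$$cn^{1/4}\ls\left(\int_{O(n)}\Gamma(X+UX')^4\,dU\right)^{1/4}\ls Cn^{1/4},$$
where $dU$ is the Haar probability measure and $c,C>0$ are absolute constants.
\end{theorem}

For a small Gaussian summand we determine the whole transition between the two ends of \eqref{eq:range}.

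\begin{theorem}\label{th:noise}
Let $G$ be a standard Gaussian vector in $\R^n$ and let $1/n\ls\epsilon\ls1$. Then
$$\sup_X\Gamma(X+\epsilon G)\approx n^{1/4}\epsilon^{-3/4},$$
where the supremum is over all isotropic log-concave random vectors $X$ in $\R^n$ independent of $G$.
\end{theorem}

In Section~\ref{section:7} we test these statements on three examples.

\smallskip

(i) For the isotropic uniform measure on a Euclidean ball, $\Gamma(\pi_F\mu)\gr cm^{1/4}(n/(k+1))^{1/4}$ for every $F\in G_{n,m}$. Hence the order $m^{1/4}$ holds for typical marginals of all isotropic log-concave measures exactly when $n/(k+1)$ stays bounded.

\smallskip

(ii) For the isotropic uniform measure on a cube, $\Gamma(\pi_F\mu)\gr cn/(k+1)^{3/2}$ for every $F\in G_{n,m}$. So \eqref{eq:main} is also sharp in bounded codimension.

\smallskip

(iii) If $X,X'$ are independent and both have the law in (ii), then $\Gamma(X+X')\gr c\sqrt n$. So the rotation in Theorem~\ref{th:rotation} cannot be omitted.

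\smallskip

We do not determine the optimal bound in \eqref{eq:main} in the intermediate range $1\ll k\ll n$.

\medskip

\noindent{\bf \S 1.2. Elements of the proof.}
The distance from a convex set is subharmonic. In Section~\ref{section:3} we deduce from this that $\Gamma(\mu)^2\ls2\|\Delta f\|_1$ for a probability measure with density $f$. For a marginal of dimension $m=n/2$ we therefore need to show that $\Delta f/f$ has size $\sqrt m$. This function is the sum of the $m$ terms $\partial_i^2f/f$, so there are two tasks: each term must be bounded in $L_2$, and the sum must exhibit square root cancellation. The original density may be discontinuous, and both properties have to come from the projection.

For the first task we condition on all the coordinates of the marginal but one, and on a random super-level set of the density. What remains is a one-dimensional marginal of a convex body in a direction that is still random. Its smoothness is controlled by the volume of the body alone, and this volume is controlled by a conditional entropy.

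For the second task we let the codimension vary. By exchangeability, the correlation of two different terms in codimension $j$ is at most the decrease of the second moment of one term between codimensions $j$ and $j+1$, plus a small error. These decreases telescope. This gives, in some codimension between $k/2$ and $k$, a gain of a factor of order $k$, which is the cancellation we need. Both arguments are in Section~\ref{section:4}.

In Section~\ref{section:5} we bound the conditional entropy with polynomial dependence on $n/k$, using the recently proved Kannan--Lov\'asz--Simonovits (KLS) conjecture. The upper bounds are assembled in Section~\ref{section:6}, where a reflection reduces Theorem~\ref{th:rotation} to a statement about random marginals.

\medskip

\noindent{\bf \S 1.3. Background and related work.}
Ball \cite{Ball} proved that the standard Gaussian measure satisfies $\Gamma(\gamma_n)\ls4n^{1/4}$, and Nazarov \cite{Nazarov} showed with random polytopes that this order is attained. The estimate is used in the Berry--Esseen theorem for convex sets \cite{Bentkus} and in algorithms for learning convex sets \cite{KOS}. Livshyts found the order of $\Gamma(\mu)$ for rotationally invariant log-concave measures in \cite{Livshyts-2014}. In \cite{Livshyts-2021} she proved that an absolutely continuous random vector $Y$ in $\R^m$ with $\sqrt{\Var|Y|}\ls\alpha\,\E|Y|$, $\alpha<1$, satisfies
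\begin{equation}\label{eq:livshyts}
\Gamma(Y)\gr c(\alpha)\,\frac{\sqrt m}{(\Var|Y|)^{1/4}\,(\E|Y|)^{1/2}}.
\end{equation}
With the thin-shell theorem of Klartag and Lehec \cite{KL}, this gives the lower bound in \eqref{eq:range}.

The upper bound for isotropic log-concave measures was $O(n^2)$ in \cite{Livshyts-2021}. Brazitikos, Giannopoulos, Hmadi and Tziotziou \cite{BGHT} reduced it to $O(n^{3/2})$; their comparison of the Gaussian measure with the cube is the starting point of the present work. The sharp bound $O(n)$ is due to Eskenazis, Giannopoulos and Tziotziou \cite[Theorem~1.2]{EGT}, and relies on a gradient estimate of Eldan and Klartag \cite{EK}. For general $\mu$, this linear bound is the best earlier estimate that we know of in the settings of Corollary~\ref{cor:proportional} and Theorem~\ref{th:rotation}.

The central limit theorem for convex sets \cite{Klartag,EK} shows that typical marginals of dimension $n^c$ are nearly Gaussian. We do not use Gaussian approximation. In the dimensions considered here even the fluctuations of the norm can differ from the Gaussian ones by a constant factor; see \eqref{eq:ball-variance}.

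Regularization of log-concave measures by convolution, measured by the ordinary Fisher information, appears in the work of Colbrook and Stepaniants \cite{CS} and of Brazitikos \cite{Brazitikos} on the reverse Faber--Krahn inequality. An $O(n)$ bound on that quantity gives $\|\nabla f\|_1=O(\sqrt n)$, and hence only $\Gamma(\mu)=O(\sqrt n)$ by the method of \cite{EGT}. We reach the exponent $1/4$ through second derivatives. In dimension one, Fisher informations of higher order are studied by Bobkov \cite{Bobkov}.

\section{Notation and preliminaries}\label{section:2}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert--Schmidt norm of a matrix or tensor, $P_F$ for the orthogonal projection onto $F$, $\omega_d$ for the volume of $B_2^d$, and $\sigma$ for the uniform probability measure on the sphere. The letters $c,C,C_1,\ldots$ stand for positive absolute constants, not necessarily the same at each occurrence, and $a\approx b$ means $ca\ls b\ls Ca$. The letter $G$ always denotes a standard Gaussian vector independent of everything else. Since $\Gamma$ is in use, we put $p!=\int_0^\infty r^pe^{-r}dr$ for real $p\gr0$. The class $C_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives.

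\medskip

\noindent{\bf \S 2.1. Perimeter.}
If $\mu$ has a continuous density $f$, then $\mu^+(\partial A)=\int_{\partial A}f\,d\mathcal H^{n-1}$ for each convex body $A$. By intersecting with large balls, we see that this integral is at most $\Gamma(\mu)$ also for unbounded closed convex sets with nonempty interior.

\begin{lemma}\label{lem:monotone}
Let $\mu$ be an absolutely continuous probability measure on $\R^n$. For every closed convex set $A$ with nonempty interior and every $r>0$,
\begin{equation}\label{eq:shell}
\mu\big((A+rB_2^n)\setminus A\big)\ls r\,\Gamma(\mu).
\end{equation}
Consequently, $\Gamma(\pi_F\mu)\ls\Gamma(\mu)$ for every nonzero subspace $F$.
\end{lemma}

\begin{proof}
If $A$ is bounded, the function $r\mapsto\mu(A+rB_2^n)$ is continuous on $[0,\infty)$, and its lower right Dini derivative is everywhere at most $\Gamma(\mu)$. This gives \eqref{eq:shell}. For unbounded $A$, apply this to $A\cap RB_2^n$ and let $R\to\infty$. The last assertion follows by applying \eqref{eq:shell} to the cylinders $A+F^\perp$, $A\subset F$.
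\end{proof}

In particular, $\Gamma(\mu)$ is the supremum of $r^{-1}\mu((A+rB_2^n)\setminus A)$ over $A$ and $r$. The integrands in Theorems~\ref{th:main} and~\ref{th:rotation} are therefore lower semicontinuous, and hence measurable.

\medskip

\noindent{\bf \S 2.2. Log-concave measures.}
A random vector is log-concave if it has a density $e^{-\psi}$ with $\psi:\R^n\to(-\infty,\infty]$ convex, and it is isotropic if it has mean zero and identity covariance. We use the following three results.

The first is the KLS inequality, proved by Bizeul, Klartag and Lehec \cite[Theorem~1.1]{BKL} using a criterion of Song and Zhang. There is an absolute constant $\kappa\gr1$ such that
\begin{equation}\label{eq:KLS}
\Var\,\phi(X)\ls\kappa\,\E|\nabla\phi(X)|^2
\end{equation}
for every isotropic log-concave $X$ and every locally Lipschitz $\phi$ with $\phi(X)\in L_2$.

The second is the Brascamp--Lieb inequality (see \cite{BGL}): if $X$ has density $e^{-\psi}$ with $\psi(x)-|x|^2/2$ convex, then \eqref{eq:KLS} holds with $1$ in place of $\kappa$.

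The third is a theorem of Borell \cite{Borell}: if $\Phi:(0,\infty)\to[0,\infty)$ is log-concave with finite positive integral, then
\begin{equation}\label{eq:borell}
p\mapsto\frac{1}{(p-1)!}\int_0^\infty r^{p-1}\Phi(r)\,dr\quad\text{is log-concave on }[1,\infty).
\end{equation}

\medskip

\noindent{\bf \S 2.3. Entropy and Fisher information.}
For the standard facts in this subsection we refer to \cite{BGL,Stam}. If $Y$ has density $e^{-V}$, its entropy is $h(Y)=\E V(Y)$. It is finite when $Y$ is log-concave, and it does not decrease when an independent vector is added. For smooth $V$ we set
$$\mathcal I(Y)=\E\big[\nabla V(Y)\otimes\nabla V(Y)\big],\qquad J(Y)=\tr\,\mathcal I(Y).$$
Stam's inequality in $\R^d$ states that
\begin{equation}\label{eq:stam}
h(Y)\gr\frac d2\ln\frac{2\pi ed}{J(Y)}.
\end{equation}
Let $X$ be log-concave in $\R^n$, and let $e^{-V}$ be the density of $Y=X+\sqrt t\,G$, $t>0$. Then $V$ is smooth, $0\preceq\nabla^2V\preceq t^{-1}I$, and
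$$\E\nabla V(Y)=0,\qquad\E\langle\nabla V(Y),Y\rangle=n,\qquad J(Y)=\E\Delta V(Y)\ls n/t.$$
Moreover, $h(Y)\to h(X)$ as $t\to0^+$, and
\begin{equation}\label{eq:debruijn}
\frac{d}{dt}h(Y)=\frac12J(Y),\qquad\frac{d}{dt}J(Y)=-\E\|\nabla^2V(Y)\|^2.
\end{equation}
Finally, if $W$ is the sum of $Y$ and an independent vector, and $W$ has density $e^{-\widetilde V}$, then $\nabla\widetilde V(W)=\E[\nabla V(Y)\mid W]$. Hence
\begin{equation}\label{eq:projection}
J(Y)-J(W)=\E|\nabla V(Y)-\nabla\widetilde V(W)|^2=\min_v\E|\nabla V(Y)-v(W)|^2,
\end{equation}
where the minimum is over all Borel maps $v:\R^n\to\R^n$.

\section{Perimeter and the Laplacian of the density}\label{section:3}

The next estimate does not use log-concavity. It takes the place of the two systems of coordinates, radial and normal, in Nazarov's argument \cite{Nazarov}.

\begin{proposition}\label{prop:laplacian}
Let $\mu$ be an absolutely continuous probability measure on $\R^n$, and let $D>0$. If $\left|\int\Delta u\,d\mu\right|\ls D\|u\|_\infty$ for all $u\in C_c^\infty(\R^n)$, then $\Gamma(\mu)\ls\sqrt{2D}$.
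\end{proposition}

\begin{proof}
By mollification and dominated convergence, the hypothesis extends to compactly supported functions with Lipschitz gradient. Fix a convex body $A$ and $\epsilon,r>0$. Let $\varrho(x)=\dist(x,A)$ and let $p_A$ be the nearest point map. Define $\phi$ on $[0,\infty)$ by $\phi=0$ on $[\epsilon+r,\infty)$ and
$$\phi'(t)=\frac t\epsilon\quad\text{on }[0,\epsilon],\qquad\phi'(t)=1-\frac{t-\epsilon}{r}\quad\text{on }[\epsilon,\epsilon+r].$$
The function $u=\phi\circ\varrho$ has compact support and $\|u\|_\infty=(\epsilon+r)/2$. Its gradient $\frac{\phi'(\varrho)}{\varrho}(x-p_A(x))$ is Lipschitz.

Outside $A$, the function $\varrho$ has a locally Lipschitz gradient of length one, and $\Delta\varrho\gr0$ by convexity. Thus $\Delta u=\phi''(\varrho)+\phi'(\varrho)\Delta\varrho\gr\phi''(\varrho)$ almost everywhere outside $A$, while $u$ is constant on $A$. It follows that
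$$\frac{\mu((A+\epsilon B_2^n)\setminus A)}{\epsilon}-\frac1r\ls\int\Delta u\,d\mu\ls\frac{D(\epsilon+r)}{2}.$$
Let $\epsilon\to0^+$ and choose $r=\sqrt{2/D}$.
\end{proof}

\begin{remark}\rm
For the Gaussian density $f$ we have $\Delta f/f=|x|^2-n$, so we may take $D=\sqrt{2n}$. This recovers Ball's theorem in the form $\Gamma(\gamma_n)\ls(8n)^{1/4}$.
\end{remark}

\section{The Laplacian of a random marginal}\label{section:4}

In this section $(X,Z)$ is a random vector in $\R^n\times\R^q$ with a log-concave density $e^{-\psi}$. It need not be isotropic. The component $Z$ is used only for Theorem~\ref{th:rotation}; for Theorem~\ref{th:main} one takes $q=0$.

For $F\in G_{n,m}$, let $Q(F)\in[0,\infty]$ be the least constant such that
$$\big(\E\,\Delta_yu(P_FX,Z)\big)^2\ls Q(F)\,\E\,u(P_FX,Z)^2\qquad\text{for all }u=u(y,z)\in C_b^\infty(F\times\R^q).$$
When $q=0$, this is the weak form of $\int_F(\Delta f_F)^2/f_F$, where $f_F$ is the density of $P_FX$. For $E\in G_{n,d}$, define
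$$s(E)=\exp\Big(\frac{h(X,Z)-h(P_{E^\perp}X,Z)}{d}\Big).$$
This is an average length scale of the sections of the measure parallel to $E$.

\begin{theorem}\label{th:core}
Let $m\gr1$, $k=n-m\gr22$ and $d=\lceil k/2\rceil+1$. Then
$$\int_{G_{n,m}}Q(F)\,d\nu_{n,m}(F)\ls\frac{Cmn}{k}\int_{G_{n,d}}s(E)^{-4}\,d\nu_{n,d}(E).$$
\end{theorem}

\noindent{\bf \S 4.1. One-dimensional marginals.}
For a probability density $g$ on $\R$, with characteristic function $\widehat g$, put
$$N(g)=\int_\R t^{10}|\widehat g(t)|^2\,dt,\qquad I_2(g)=\int_{\{g>0\}}\frac{(g'')^2}{g}.$$

\begin{lemma}\label{lem:one-dim}
Let $g$ be a log-concave density on $\R$ with $N(g)<\infty$. Then $g$ is of class $C^4$, both $g$ and $g'$ vanish at infinity, $g''=0$ on $\{g=0\}$, and
$$I_2(g)\ls CN(g)^{4/11}.$$
\end{lemma}

\begin{proof}
Replacing $g(x)$ by $\lambda g(\lambda x)$ multiplies $I_2$ by $\lambda^4$ and $N$ by $\lambda^{11}$, so we may assume that $N(g)=1$. Since $|\widehat g|\ls1$, the Cauchy--Schwarz inequality gives $\int(1+t^4)|\widehat g|\ls C$. By Fourier inversion, $g\in C^4$, the functions $g,g'$ vanish at infinity, and $\|g\|_\infty+\|g^{(4)}\|_\infty\ls C$.

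We next use the Landau--Kolmogorov argument on a half-line. Fix $x$ and $r>0$. By unimodality, $0\ls g\ls g(x)$ on one of the intervals $[x-r,x]$, $[x,x+r]$. On this interval the cubic Taylor polynomial of $g$ at $x$ has modulus at most $g(x)+Cr^4$. All norms on cubic polynomials are equivalent, so $r^j|g^{(j)}(x)|\ls C(g(x)+r^4)$ for $j=1,2$. Letting $r\downarrow g(x)^{1/4}$, we get
\begin{equation}\label{eq:pointwise}
|g'|\ls Cg^{3/4},\qquad|g''|\ls Cg^{1/2}.
\end{equation}
On the interval $\{g>0\}$, log-concavity gives $g''\ls(g')^2/g$, and hence $|g''|\ls2(g')^2/g-g''$. By \eqref{eq:pointwise},
$$\frac{(g'')^2}{g}\ls Cg^{-1/2}\Big(\frac{2(g')^2}{g}-g''\Big)=C\Big(\frac32\,g^{-3/2}(g')^2-\big(g^{-1/2}g'\big)'\Big).$$
The function $g^{-1/2}g'$ tends to zero at both ends of the interval, again by \eqref{eq:pointwise}. Integrating, and using unimodality in the last step, we obtain
$$I_2(g)\ls C\int_{\{g>0\}}g^{-3/2}(g')^2\ls C_1\int_{\{g>0\}}g^{-3/4}|g'|=8C_1\|g\|_\infty^{1/4},$$
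which is bounded by an absolute constant.
\end{proof}

The next bound holds in every position of the body. This matters because we shall have no control on the shape of the sections to which it is applied.

\begin{lemma}\label{lem:body}
Let $\xi$ be uniformly distributed in a convex body $L\subset\R^d$, $d\gr12$, and let $g_{L,\theta}$ be the density of $\langle\xi,\theta\rangle$. Then $N(g_{L,\theta})<\infty$ for almost every $\theta\in S^{d-1}$, and
$$\int_{S^{d-1}}I_2(g_{L,\theta})\,d\sigma(\theta)\ls C\,\vol_d(L)^{-4/d}.$$
\end{lemma}

\begin{proof}
By homogeneity, assume that $\vol_d(L)=1$. Let $\chi$ be the characteristic function of $\xi$, and let $\xi'$ be an independent copy of $\xi$. Since $\E|\chi(tG)|^2=\E e^{-t^2|\xi-\xi'|^2/2}$, we have
$$\E|G|^{-11}\int_{S^{d-1}}N(g_{L,\theta})\,d\sigma(\theta)=\E\int_\R t^{10}|\chi(tG)|^2\,dt=C\,\E|\xi-\xi'|^{-11}.$$
Jensen's inequality gives $\E|G|^{-11}\gr d^{-11/2}$. On the other hand, $\Prob(|\xi-\xi'|\ls r)\ls\omega_dr^d$ for all $r>0$, and so
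$$\E|\xi-\xi'|^{-11}\ls\frac{d}{d-11}\,\omega_d^{11/d}\ls Cd^{-11/2}.$$
Thus $\int N(g_{L,\theta})\,d\sigma\ls C$. The densities $g_{L,\theta}$ are log-concave, and we conclude by Lemma~\ref{lem:one-dim} and Jensen's inequality.
\end{proof}

\noindent{\bf \S 4.2. Sections of a random super-level set.}
Let $T$ be the sum of $\psi(X,Z)$ and an independent standard exponential variable. Then $(X,Z,T)$ has density $e^{-t}$ on the epigraph of $\psi$. Given $E\in G_{n,d}$, set
$$L_E=\{x\in E:\ \psi(P_{E^\perp}X+x,Z)\ls T\}.$$
Almost surely, the closure of $L_E$ is a convex body in $E$. Conditionally on $(P_{E^\perp}X,Z,T)$, the vector $P_EX$ is uniformly distributed in $L_E$.

The proof of the next lemma derives concentration from \eqref{eq:borell}, as Bobkov and Madiman \cite{BM} do for the information content.

\begin{lemma}\label{lem:sections}
For $12\ls d<n$ and every $E\in G_{n,d}$, we have $\E\,\vol_d(L_E)^{-4/d}\ls Cs(E)^{-4}$.
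\end{lemma}

\begin{proof}
Put $W=(P_{E^\perp}X,Z)$ and write $\vol_d(L_E)^{1/d}=\varphi(W,T)$. By the Brunn--Minkowski inequality, the set $\{\varphi>0\}$ is convex and $\varphi$ is concave on it. The pair $(W,T)$ has density $\varphi(w,t)^de^{-t}$. Since $\E T=h(X,Z)+1$,
$$d\,\E\ln\varphi(W,T)=\E T-h(W,T)=d\ln s(E)+1-h(T\mid W),$$
where $h(T\mid W)$ is the conditional entropy. Given $W=w$, let $t_0=\inf\{t:\varphi(w,t)>0\}$. The ratio $\varphi(w,t_0+r)/r$ is nonincreasing in $r>0$. So $T-t_0$ is stochastically dominated by a variable with density $r^de^{-r}/d!$, and its conditional mean is at most $d+1$. The exponential law has the largest entropy on $[0,\infty)$ for a given mean, whence $h(T\mid W)\ls1+\ln(d+1)$. Therefore,
\begin{equation}\label{eq:log-volume}
\E\ln\varphi(W,T)\gr\ln s(E)-1.
\end{equation}

Next, let $\Phi(r)=\int_{\{\varphi>r\}}e^{-t}\,dw\,dt$ for $r>0$. Then $\Phi(r)\ls r^{-d}$, and $\Phi$ is log-concave by Pr\'ekopa's theorem; in particular it is integrable. We have $\E\,\varphi(W,T)^{p-d}=p\int_0^\infty r^{p-1}\Phi(r)\,dr$. By \eqref{eq:borell}, the function
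$$\Lambda(p)=\ln\E\,\varphi(W,T)^{p-d}-\ln p!$$
is concave on $[1,\infty)$. The convexity of $\ln p!$ gives $\Lambda'(d)\gr\E\ln\varphi(W,T)-\ln(d+1)$. From $\Lambda(d-4)\ls\Lambda(d)-4\Lambda'(d)$ we now get
$$\E\,\varphi(W,T)^{-4}\ls\frac{(d+1)^4}{d(d-1)(d-2)(d-3)}\exp\big(-4\,\E\ln\varphi(W,T)\big).$$
Together with \eqref{eq:log-volume}, this proves the lemma.
\end{proof}

\noindent{\bf \S 4.3. Cancellation.}
Let $m,k,d$ be as in Theorem~\ref{th:core}, and put $\ell=\lceil k/2\rceil=d-1$. Note that $12\ls d<n$. We may assume that
$$M:=\int_{G_{n,d}}s(E)^{-4}\,d\nu_{n,d}(E)$$
is finite. Let $\Theta=(\theta_1,\ldots,\theta_n)$ be a Haar distributed orthonormal basis, independent of $(X,Z,T)$. In this subsection expectations include $\Theta$. Put $Y_i=\langle X,\theta_i\rangle$. For $S\subseteq\{1,\ldots,n\}$, let $Y_S=(Y_i)_{i\in S}$ and let $\mathcal F_S$ be the $\sigma$-algebra generated by $(\Theta,Y_S,Z)$.

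\begin{lemma}\label{lem:scores}
If $i\in S$ and $|S|\ls n-\ell$, there is a unique $\mathcal F_S$-measurable random variable $\zeta_{S,i}\in L_2$ such that, for almost every $\Theta$ and all $u\in C_b^\infty(\R^S\times\R^q)$,
\begin{equation}\label{eq:score}
\E\big[\partial_i^2u(Y_S,Z)\mid\Theta\big]=\E\big[\zeta_{S,i}\,u(Y_S,Z)\mid\Theta\big].
\end{equation}
It satisfies $\E\zeta_{S,i}^2\ls CM$, and
\begin{equation}\label{eq:tower}
\E[\zeta_{S,i}\mid\mathcal F_{S'}]=\zeta_{S',i}\quad\text{if }i\in S'\subseteq S,\qquad\qquad\E[\zeta_{S,i}\mid\mathcal F_{S\setminus\{i\}}]=0.
\end{equation}
\end{lemma}

\begin{proof}
Uniqueness holds because $C_b^\infty$ is dense in $L_2$ of every probability measure. Suppose first that $|S|=n-\ell$. Let $E$ be the orthogonal complement of $\{\theta_j:j\in S\setminus\{i\}\}$. Then $E$ has law $\nu_{n,d}$, and given $(E,X,Z,T)$ the vector $\theta_i$ is uniform on the unit sphere of $E$. With $g=g_{L_E,\theta_i}$, Lemmas~\ref{lem:body} and~\ref{lem:sections} show that
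$$\E I_2(g)\ls C\,\E\,\vol_d(L_E)^{-4/d}\ls C_1M.$$
Given $(\Theta,P_{E^\perp}X,Z,T)$, the variable $Y_i$ has density $g$ and the other arguments of $u$ are fixed. Almost surely $g''\in L_1$, since $\|g''\|_1^2\ls I_2(g)$, and by Lemma~\ref{lem:one-dim} we may integrate by parts twice without boundary terms. Hence
$$\zeta_{S,i}=\E\big[g''(Y_i)/g(Y_i)\mid\mathcal F_S\big]$$
satisfies \eqref{eq:score}, and $\E\zeta_{S,i}^2\ls\E I_2(g)$.

Now apply \eqref{eq:score} to functions that depend only on $(Y_{S'},Z)$, where $i\in S'\subseteq S$. This gives existence and the $L_2$ bound for smaller sets, as well as the first identity in \eqref{eq:tower}. Functions that do not depend on $Y_i$ give the second identity.
\end{proof}

The law of $\Theta$ is invariant under permutations of its vectors. Therefore, for $|S|=n-j$, $j\gr\ell$, and distinct $i,i'\in S$, the numbers
$$a_j=\E\zeta_{S,i}^2,\qquad b_j=\E\,\zeta_{S,i}\zeta_{S,i'}$$
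depend only on $j$. By \eqref{eq:tower}, the sequence $(a_j)$ is nonincreasing.

\begin{lemma}\label{lem:cancellation}
For $\ell\ls j\ls n-2$,
$$b_j\ls a_j-a_{j+1}+\frac{a_{j+1}}{j+1}.$$
\end{lemma}

\begin{proof}
Let $R=\{j+3,\ldots,n\}$ and $S=R\cup\{1,2\}$. For $1\ls i\ls j+2$ put $\eta_i=\zeta_{R\cup\{i\},i}$. These variables are exchangeable, so
$$0\ls\E(\eta_1+\cdots+\eta_{j+2})^2=(j+2)\,a_{j+1}+(j+2)(j+1)\,\E\eta_1\eta_2.$$
Thus $\E\eta_1\eta_2\gr-a_{j+1}/(j+1)$.

The variable $\eta_2$ is $\mathcal F_{S\setminus\{1\}}$-measurable, so the second identity in \eqref{eq:tower} gives $\E\zeta_{S,1}\eta_2=0$. Likewise, $\E\zeta_{S,2}\eta_1=0$. The first identity gives $\E(\zeta_{S,i}-\eta_i)^2=a_j-a_{j+1}$ for $i=1,2$. By the Cauchy--Schwarz inequality,
$$b_j+\E\eta_1\eta_2=\E(\zeta_{S,1}-\eta_1)(\zeta_{S,2}-\eta_2)\ls a_j-a_{j+1},$$
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:core}$]
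The subspace $F={\rm span}\{\theta_1,\ldots,\theta_m\}$ has law $\nu_{n,m}$. For $\ell\ls j\ls k$, the set $S=\{1,\ldots,n-j\}$ contains $\{1,\ldots,m\}$. Summing \eqref{eq:score} over $i\ls m$, we see that $Q(F)\ls\E[(\zeta_{S,1}+\cdots+\zeta_{S,m})^2\mid\Theta]$. If $m=1$, this gives $\E Q(F)\ls a_\ell\ls CM$. If $m\gr2$, it gives
$$\E Q(F)\ls ma_j+m(m-1)b_j\qquad\text{for every }\ell\ls j\ls k.$$
By Lemma~\ref{lem:cancellation},
$$\sum_{j=\ell}^kb_j\ls a_\ell+\frac{k-\ell+1}{\ell+1}\,a_\ell\ls2a_\ell.$$
The sum has at least $k/2$ terms, so $b_j\ls4a_\ell/k$ for some $j$. For this $j$,
$$\E Q(F)\ls\Big(m+\frac{4m^2}{k}\Big)a_\ell\ls\frac{4mn}{k}\,a_\ell.$$
Since $a_\ell\ls CM$, the proof is complete.
\end{proof}

\section{Entropy of random sections}\label{section:5}

We now estimate $s(E)$ for an isotropic vector. The tool is a bound for the Fisher information of $X+\epsilon G$ that improves on the general bound $n/\epsilon^2$. We first need a third derivative estimate. It refines the practice, familiar from work on the KLS conjecture (see e.g.\ \cite{Letwin}), of bounding third moments by a Poincar\'e inequality for quadratic forms.

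\begin{lemma}\label{lem:third}
If $X$ is log-concave and $e^{-V}$ is the density of $X+\sqrt t\,G$, then $\|\nabla^3V\|^2\ls4t^{-2}\Delta V$ everywhere.
\end{lemma}

\begin{proof}
By scaling we may take $t=1$. Fix $y$, and let $\xi$ have the conditional law of $X$ given $X+G=y$, translated to have mean zero. Let $\Sigma$ be its covariance. Differentiation under the integral sign gives
$$\nabla^2V(y)=I-\Sigma,\qquad\nabla^3V(y)=-\E\,\xi^{\otimes3}.$$
By the Brascamp--Lieb inequality, the bilinear form
$$\mathcal D(\phi,\chi)=\E\langle\nabla\phi(\xi),\nabla\chi(\xi)\rangle-{\rm Cov}(\phi(\xi),\chi(\xi))$$
is positive semidefinite on polynomials. In particular, $\Sigma\preceq I$. Fix $i$, and take $B=\E[\xi_i\,\xi\otimes\xi]$, $\phi(x)=x_i$ and $\chi(x)=\langle Bx,x\rangle$. Then
$$\mathcal D(\phi,\chi)=-\|B\|^2,\qquad\mathcal D(\phi,\phi)=\partial_i^2V(y),\qquad\mathcal D(\chi,\chi)\ls4\,\tr(B\Sigma B)\ls4\|B\|^2.$$
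The Cauchy--Schwarz inequality for $\mathcal D$ yields $\|B\|^2\ls4\,\partial_i^2V(y)$. It remains to sum over $i$.
\end{proof}

In the next proof we add a small independent copy of $X$ and estimate the loss of Fisher information from both sides. The upper estimate starts from the convexity argument of Cover and Zhang \cite{CZ}. The use of a Poincar\'e inequality for the lower estimate is in the spirit of \cite{BBN,JB}.

\begin{proposition}\label{prop:fisher}
Let $X$ be an isotropic log-concave random vector in $\R^n$. For every $\epsilon>0$,
$$J(X+\epsilon G)\ls\frac{Cn}{\epsilon}\qquad\text{and}\qquad h(X+\epsilon G)\ls h(X)+C\epsilon n.$$
\end{proposition}

\begin{proof}
Let $X'$ be an independent copy of $X$, and let $t,\eta>0$. Denote by $e^{-V}$ and $e^{-\widetilde V}$ the densities of $Y=X+\sqrt t\,G$ and $W=Y+\eta X'$.

Put $\lambda=\eta/(1+\eta)$ and $Y^*=(1-\lambda)Y+\lambda X'=W/(1+\eta)$. Since $V$ is convex, Jensen's inequality gives $\E V(X')\ls\E V(Y)$, and then $\E V(Y^*)\ls\E V(Y)$. Also, $\E\langle\nabla V(Y),Y^*-Y\rangle=-\lambda n$. A convex function with $\nabla^2V\preceq t^{-1}I$ satisfies the standard inequality
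$$\frac t2\,|\nabla V(z)-\nabla V(y)|^2\ls V(z)-V(y)-\langle\nabla V(y),z-y\rangle.$$
Hence $\E|\nabla V(Y^*)-\nabla V(Y)|^2\ls2\eta n/t$. As $Y^*$ is a function of $W$, \eqref{eq:projection} implies that
\begin{equation}\label{eq:loss}
J(Y)-J(W)=\E|\nabla\widetilde V(W)-\nabla V(Y)|^2\ls\frac{2\eta n}{t}.
\end{equation}

Next, let $\phi$ be smooth with bounded first and second derivatives, and let $b=\E\nabla\phi(X')$. By isotropy and \eqref{eq:KLS},
$$|b|^2=\Var\langle b,X'\rangle\ls2\Var\,\phi(X')+2\kappa\,\E|\nabla\phi(X')-b|^2,\qquad\E|\nabla\phi(X')-b|^2\ls\kappa\,\E\|\nabla^2\phi(X')\|^2.$$
Therefore $\E|\nabla\phi(X')|^2\ls2\Var\,\phi(X')+3\kappa^2\E\|\nabla^2\phi(X')\|^2$. We apply this, conditionally on $Y$, to $\phi(x)=\partial_i\widetilde V(Y+\eta x)$, and sum over $i$. The result is
$$\eta^2\,\E\|\nabla^2\widetilde V(W)\|^2\ls2\,\E|\nabla\widetilde V(W)-\nabla V(Y)|^2+3\kappa^2\eta^4\,\E\|\nabla^3\widetilde V(W)\|^2.$$
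Write $j(t)=J(X+\eta X'+\sqrt t\,G)$. By \eqref{eq:debruijn}, \eqref{eq:loss} and Lemma~\ref{lem:third} applied to $X+\eta X'$, the last inequality gives
$$-j'(t)\ls\frac{4n}{\eta t}+\frac{12\kappa^2\eta^2}{t^2}\,j(t).$$
Choose $\eta=\epsilon/(6\kappa)$ and integrate over $[\epsilon^2,4\epsilon^2]$. Since $j$ is decreasing and $4\ln4\ls6$,
$$j(\epsilon^2)-j(4\epsilon^2)\ls\frac{36\kappa n}{\epsilon}+\frac14\,j(\epsilon^2).$$
We also have $j(4\epsilon^2)\ls J(X+2\epsilon G)$ by \eqref{eq:projection}, and $J(X+\epsilon G)\ls j(\epsilon^2)+n/\epsilon$ by \eqref{eq:loss}. Thus the function $\beta(\epsilon)=\epsilon J(X+\epsilon G)$ satisfies
$$\beta(\epsilon)\ls\tfrac23\,\beta(2\epsilon)+49\kappa n\qquad\text{for all }\epsilon>0.$$
Because $\beta(\epsilon)\ls n/\epsilon\to0$ as $\epsilon\to\infty$, iteration gives $\beta\ls147\kappa n$. This is the first assertion. The second follows from $h(X+\epsilon G)-h(X)=\int_0^\epsilon\beta(r)\,dr$.
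\end{proof}

Taking $\epsilon=1$ and using $h(X+G)\gr h(G)>0$, we recover the entropy form of the slicing theorem of Klartag and Lehec \cite{KL-slicing}: for isotropic log-concave $X$,
\begin{equation}\label{eq:slicing}
h(X)\gr-Cn.
\end{equation}

\begin{proposition}\label{prop:scale}
Let $X$ be an isotropic log-concave random vector in $\R^n$, and define $s(E)$ as in Section~$\ref{section:4}$ with $q=0$. For $1\ls d<n$,
$$\int_{G_{n,d}}s(E)^{-4}\,d\nu_{n,d}(E)\ls C\Big(\frac nd\Big)^2.$$
\end{proposition}

\begin{proof}
Let $\epsilon=d/n$, $Y=X+\epsilon G$ and $\mathcal I=\mathcal I(Y)$. The mean Fisher information of the conditional law of $P_EY$ given $P_{E^\perp}Y$ equals $\tr(P_E\mathcal I)$. Applying \eqref{eq:stam} to these conditional laws, and then Jensen's inequality, we get
$$h(Y)-h(P_{E^\perp}Y)\gr\frac d2\ln\frac{2\pi ed}{\tr(P_E\mathcal I)}.$$
Moreover, $h(P_{E^\perp}X)\ls h(P_{E^\perp}Y)$, and $h(X)\gr h(Y)-Cd$ by Proposition~\ref{prop:fisher}. Hence, for any orthonormal basis $\theta_1,\ldots,\theta_d$ of $E$,
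$$s(E)^{-4}\ls C\Big(\frac{\tr(P_E\mathcal I)}{d}\Big)^2\ls\frac Cd\sum_{i=1}^d\langle\mathcal I\theta_i,\theta_i\rangle^2.$$
We average over a Haar distributed frame. Since
$$\int_{S^{n-1}}\langle\mathcal I\theta,\theta\rangle^2\,d\sigma(\theta)=\frac{(\tr\,\mathcal I)^2+2\,\tr(\mathcal I^2)}{n(n+2)}\ls\frac{3J(Y)^2}{n^2}\ls\frac{C}{\epsilon^2},$$
the result follows.
\end{proof}

\section{Upper bounds for the perimeter}\label{section:6}

\begin{proof}[Proof of Theorem~$\ref{th:main}$]
If $k<22$, then \eqref{eq:main} follows from the bound $\Gamma(\pi_F\mu)\ls Cm$ in \eqref{eq:range}. Let $k\gr22$ and let $X$ have law $\mu$. Proposition~\ref{prop:laplacian} gives $\Gamma(\pi_F\mu)^4\ls4Q(F)$. By Theorem~\ref{th:core} and Proposition~\ref{prop:scale},
$$\int_{G_{n,m}}\Gamma(\pi_F\mu)^4\,d\nu_{n,m}(F)\ls\frac{Cmn}{k}\Big(\frac nk\Big)^2,$$
which proves \eqref{eq:main}.

For \eqref{eq:tail}, suppose first that $m\gr n/2$. Set $N=\lceil t^{4/3}\rceil$ and $k'=\lfloor k/N\rfloor$, so that $k'+1\gr(k+1)/N$. Realize $F^\perp$ as the span of $k$ independent standard Gaussian vectors. Choose $N$ disjoint blocks of $k'$ of these vectors, and let $F_1,\ldots,F_N$ be the orthogonal complements of the blocks; if $k'=0$, then $F_i=\R^n$. The $F_i$ are independent, have law $\nu_{n,n-k'}$, and contain $F$. By Lemma~\ref{lem:monotone},
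$$\Gamma(\pi_F\mu)\ls\min_{i\ls N}\Gamma(\pi_{F_i}\mu).$$
By \eqref{eq:main} and Markov's inequality, each term in the minimum exceeds $C_1n/(k'+1)^{3/4}$ with probability at most $1/e$. So, with probability at least $1-e^{-N}$,
$$\Gamma(\pi_F\mu)\ls\frac{C_1nN^{3/4}}{(k+1)^{3/4}}\ls C_2t\,m^{1/4}\Big(\frac{n}{k+1}\Big)^{3/4}.$$
If $m<n/2$, choose a random $H\in G_{n,2m}$ and then a random $m$-dimensional subspace $F$ of $H$. The case just proved, applied to $\pi_H\mu$ for each fixed $H$, gives $\Gamma(\pi_F\mu)\ls2C_2t\,m^{1/4}$ with the required probability.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:rotation}$]
For every $U$, the vector $(X+UX')/\sqrt2$ is isotropic and log-concave. Hence \eqref{eq:range} gives the lower bound, and also the upper bound when $n<44$. Assume that $n\gr44$. For a subspace $F$, let $\Delta_F=\tr(P_F\nabla^2)$ and
$$D(U,F)=\sup\big\{|\E\,\Delta_Fu(X+UX')|:\ u\in C_c^\infty(\R^n),\ \|u\|_\infty\ls1\big\}.$$
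Since $\Delta=\Delta_F+\Delta_{F^\perp}$, Proposition~\ref{prop:laplacian} gives $\Gamma(X+UX')^4\ls8D(U,F)^2+8D(U,F^\perp)^2$. It is therefore enough to show that
\begin{equation}\label{eq:half}
\int_{G_{n,m}}\int_{O(n)}D(U,F)^2\,dU\,d\nu_{n,m}(F)\ls Cn\qquad\text{for }m\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}.
\end{equation}

Fix $U$ and put $Z=X+UX'$. The pair $(X,Z)$ has a log-concave density on $\R^{2n}$. Let $Q_U$ and $s_U$ be the corresponding quantities of Section~\ref{section:4}. By \eqref{eq:slicing}, $h(X,Z)=h(X)+h(X')\gr-Cn$. Also $h(P_{E^\perp}X,Z)\ls Cn$ for every $E$, because this vector has at most $2n$ coordinates, each of variance at most $2$. In Theorem~\ref{th:core} we now have $k\gr\max\{22,n/3\}$ and $d\gr n/4$. Thus $s_U(E)\gr c$ for all $E\in G_{n,d}$, and
\begin{equation}\label{eq:QU}
\int_{G_{n,m}}Q_U(F)\,d\nu_{n,m}(F)\ls Cn\qquad\text{for every }U\in O(n).
\end{equation}
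Consider the reflection $R_F=I-2P_F$. We have the identity
$$X+R_FUX'=2P_FX+R_FZ.$$
For $u\in C_c^\infty(\R^n)$, the function $v(y,z)=u(2y+R_Fz)$ belongs to $C_b^\infty(F\times\R^n)$, and $\Delta_yv(y,z)=4(\Delta_Fu)(2y+R_Fz)$. Consequently,
$$16\,D(R_FU,F)^2\ls Q_U(F).$$
For fixed $F$, the map $U\mapsto R_FU$ preserves the Haar measure. Integrating over $U$ and $F$, and using \eqref{eq:QU}, we obtain \eqref{eq:half}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~$\ref{th:noise}$]
Let $r=\epsilon/\sqrt2$. The vector $X+\epsilon G$ has the law of $Y+rG'$, where $Y=X+rG$ and $G'$ is an independent copy of $G$. Let $e^{-V}$ be the density of $Y$. For $u\in C_c^\infty(\R^n)$, integrating by parts once in $Y$ and once in $G'$ gives
$$|\E\,\Delta u(Y+rG')|=\frac1r\,\big|\E\big[u(Y+rG')\langle\nabla V(Y),G'\rangle\big]\big|\ls\frac{\sqrt{J(Y)}}{r}\,\|u\|_\infty.$$
By Propositions~\ref{prop:laplacian} and~\ref{prop:fisher}, $\Gamma(X+\epsilon G)^4\ls4J(Y)/r^2\ls Cn/\epsilon^3$.
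\end{proof}

\section{Lower bounds and examples}\label{section:7}

In this section we verify statements (i)--(iii) of the introduction and finish the proof of Theorem~\ref{th:noise}. As before, $F\in G_{n,m}$ and $k=n-m$.

\medskip

\noindent{\bf \S 7.1. The Euclidean ball.}
Let $X$ be uniform on $\sqrt{n+2}\,B_2^n$, so that $X$ is isotropic, and let $Y=P_FX$. The variable $|Y|^2/(n+2)$ has the beta distribution with parameters $m/2$ and $k/2+1$. Hence
\begin{equation}\label{eq:ball-variance}
\Var(|Y|^2)=2m\,\frac{k+2}{n+4},\qquad\Var|Y|\ls\E\big(|Y|-\sqrt m\big)^2\ls\frac{\Var(|Y|^2)}{m}=\frac{2(k+2)}{n+4}.
\end{equation}
If $m\gr5$, then $\Var|Y|\ls2$ and $3\ls(\E|Y|)^2\ls m$. So \eqref{eq:livshyts} applies with $\alpha=\sqrt{2/3}$, and gives
$$\Gamma(Y)\gr cm^{1/4}\Big(\frac{n}{k+1}\Big)^{1/4}.$$
If $m\ls4$, then $n/(k+1)\ls4$, and the same bound follows from \eqref{eq:range}. This proves (i).

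\medskip

\noindent{\bf \S 7.2. The cube.}
Let $X$ be uniform on $[-1,1]^n$, which is isotropic after multiplication by $\sqrt3$. Put $Y=P_FX$ and $K=P_F([-1,1]^n)$. By the Brunn--Minkowski inequality, the density of $Y$ on $K$ is a constant multiple of the $k$-th power of a nonnegative concave function. Given the direction of $Y$, the gauge $\|Y\|_K$ therefore has a density on $[0,1]$ proportional to $r^{m-1}\varphi(r)^k$, where $\varphi(r)/(1-r)$ is nondecreasing. It stochastically dominates the beta distribution with parameters $m$ and $k+1$, so
$$\E(1-\|Y\|_K)\ls\frac{k+1}{n+1}.$$
Let $\delta=2(k+1)/(n+1)$. If $\delta\gr1$, then (ii) follows from \eqref{eq:range}. Otherwise, the body $A=(1-\delta)K$ satisfies $\Prob(Y\in A)\ls1/2$, and
$$\E\,\dist(Y,A)^2\ls\E\,\dist\big(X,(1-\delta)[-1,1]^n\big)^2=n\delta^3/3.$$
With $r=2\sqrt{n\delta^3/3}$ we get $\Prob(0<\dist(Y,A)\ls r)\gr1/4$. By \eqref{eq:shell}, $\Gamma(Y)\gr1/(4r)\gr cn/(k+1)^{3/2}$, which is (ii).

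For (iii), let $X'$ be an independent copy of $X$. The coordinates of $X+X'$ are independent with density $(2-|x|)_+/4$. The cube $[-2+n^{-1/2},2-n^{-1/2}]^n$ has perimeter
$$2n\cdot\frac{1}{4\sqrt n}\Big(1-\frac1{4n}\Big)^{n-1}\gr\frac38\sqrt n$$
with respect to the law of $X+X'$.

\medskip

\noindent{\bf \S 7.3. Smoothed exponential measures.}
We use a random polyhedron, following the idea of Nazarov \cite{Nazarov}, but with sparse normal vectors.

\begin{proof}[Proof of the lower bound in Theorem~$\ref{th:noise}$]
Let $X$ have independent standard exponential coordinates. It is isotropic after a translation, which does not affect $\Gamma$. Let $\mu$ be the law of $X+\epsilon G$ and $f$ its density. Put $p=\sqrt{\epsilon/n}$. For $\tau\in\{0,1\}^n$, let $N_\tau=\sum_i\tau_i$ and
$$w_\tau(x)=p^{N_\tau}(1-p)^{n-N_\tau}\,\frac{e^{-\langle\tau,x\rangle/\epsilon}}{\int e^{-\langle\tau,y\rangle/\epsilon}\,d\mu(y)},\qquad w=\sum_\tau w_\tau.$$
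The function $w$ is a product of functions of the individual coordinates. Since $\int e^{-ax_1}d\mu(x)=e^{a^2\epsilon^2/2}/(1+a)$ for $a>0$, and $\epsilon\ls1$, we have
\begin{equation}\label{eq:second-moment}
\int w^2\,d\mu=\left(1+p^2\Big(\frac{e(1+1/\epsilon)^2}{1+2/\epsilon}-1\Big)\right)^n\ls\Big(1+\frac{2ep^2}{\epsilon}\Big)^n\ls e^{2e}.
\end{equation}
Let $\xi_\tau$, $\tau\neq0$, be independent standard exponential variables, and define
$$A=\{x\in\R^n:\ w_\tau(x)\ls\xi_\tau\text{ for all }\tau\neq0\}.$$
This is an intersection of finitely many half-spaces with pairwise nonparallel boundaries, and it contains a translate of the positive orthant. By independence and the coarea formula,
$$\Gamma(\mu)\gr\E\int_{\partial A}f\,d\mathcal H^{n-1}=\sum_{\tau\neq0}\int|\nabla w_\tau|\,e^{-(w-w_0)}\,d\mu\gr\frac1\epsilon\sum_\tau\int\sqrt{N_\tau}\,e^{-w}\,w_\tau\,d\mu.$$
Regard $w_\tau(x)\,d\mu(x)$ as a probability measure on the pairs $(\tau,x)$. Under this measure $N_\tau$ is binomial with mean $np=\sqrt{\epsilon n}\gr1$, so the Paley--Zygmund inequality gives $N_\tau\gr\sqrt{\epsilon n}/2$ with probability at least $1/8$. By \eqref{eq:second-moment} and Markov's inequality, $w(x)>16e^{2e}$ with probability at most $1/16$. It follows that
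$$\Gamma(\mu)\gr\frac{c(\epsilon n)^{1/4}}{\epsilon}=cn^{1/4}\epsilon^{-3/4},$$
as required.
\end{proof}

\bigskip

\footnotesize
\bigskip

\noindent{\bf Keywords:} Maximal perimeter; Random marginals; Isotropic log-concave probability measures; Fisher information.

\smallskip

\noindent{\bf 2020 MSC:} Primary 52A38; Secondary 52A23, 60D05, 46B06, 94A17.

\end{document}
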